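# Superconvergence and spurious switches in the Euler discretization of time-invariant linear-quadratic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the explicit and the implicit Euler method with mesh size $h$ for box-constrained linear-quadratic control problems with constant data, positive semidefinite state weights and no mixed state-control term. If the optimal control has bounded variation, or if there is only one control, the discrete optimal control misses the optimal cost by only $\mathcal O(h^{3/2})$. If the switching function has finitely many zeros, all interior and of order at most $k$, the $L^1$-error of the control is $\mathcal O(h^{3/(2k+2)})$. This improves the known estimate $\mathcal O(h^{1/k})$ for every $k\ge3$, and the explicit method attains the new exponent whenever $3$ divides $k+1$. For linear cost functionals the explicit method splits an interior zero of order $k$ into exactly $k$ switches, placed asymptotically at rescaled Hermite zeros. Its error then has exact order $\sqrt h$ for all $k\ge2$, whereas the implicit method is of first order for all $k$. The estimates are extended to regularized problems.

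**Keywords** Linear-quadratic optimal control · Bang–bang control · Euler discretization · Regularization · Superconvergence

**Mathematics Subject Classification** 49M25 · 49N10 · 49J30 · 65L70

## 1 Introduction

The subject of this paper is the control problem

$$
\begin{aligned}
\text{(OS)}\qquad \min\ & f(x,u):=\tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^T\tfrac12x^\top Wx+w^\top x+r^\top u\,dt\\
\text{s.t. }\ &\dot x=Ax+Bu,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e. on }[0,T].
\end{aligned}
$$

Here $x(t)\in\mathbb R^n$ and $U=\{u\in\mathbb R^m\mid b_l\le u\le b_u\}$ with $b_l<b_u$. Unless stated otherwise, **all data are constant, and $Q$ and $W$ are symmetric and positive semidefinite.**

Error estimates for bang–bang solutions are governed by the largest order $k$ of a zero of the switching function. Veliov [13] used this order in the analysis of Runge–Kutta schemes for terminal cost problems. First-order convergence of Euler's method for $k=1$ is proved in [1]. Seydenschwanz [12] added a regularization term $\frac\alpha2\|u\|_2^2$ and obtained the $L^1$-error $\mathcal O((h+\alpha)^{1/(k+1)})$ for linear-quadratic problems and $\mathcal O((h+\alpha)^{1/k})$ for linear ones. The order $1/k$ was established for Mayer problems in [7], where it is described as sharp, and for the implicit Euler method applied to linear-quadratic problems in [2]. The underlying stability theory is developed in [10], and schemes of higher order are constructed in [8, 11]. To our knowledge, $1/k$ is the best order known for Euler's method. For the cost of the discrete control it corresponds to an excess of $\mathcal O(h^{1+1/k})$ over the optimum. Without assumptions on the switching function, the known bound is $\mathcal O(h)$.

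Our starting point is an observation in [12, Remark 8]. In a time-invariant example with $k=3$ the optimal control switches once, but the Euler solution switches three times. Where do the extra switches come from, and how much accuracy do they cost? It turns out that for constant data the error which Euler's method makes in the switching function is essentially a multiple of its *second derivative*. This error can split a multiple zero, but it is also unusually small near zeros of high order. We draw three conclusions, stated here for $\alpha=0$.

1. The cost of the discrete control exceeds the optimum by $\mathcal O(h^{3/2})$, provided that $WBu^0$ has bounded variation for an optimal control $u^0$. If $m=1$ or $WB=0$, no assumption on the solution is needed, so singular arcs and chattering are covered (Theorem 3.3, Corollary 3.4).
2. Under the assumptions (A1) and (A2)$^k$ below, the $L^1$-error is $\mathcal O(h^{3/(2k+2)})$. For the implicit method with $m=1$ or $WB=0$ it is $\mathcal O(h^{2/(k+1)})$ (Theorem 4.1). Each exponent is optimal for infinitely many $k$ (Theorem 6.2).
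3. For linear problems satisfying (A1), the orders no longer deteriorate with $k$. The explicit method has exact order $1/2$ for all $k\ge 2$, and the implicit method has order $1$. We also determine the number and the position of all discrete switches (Theorem 5.2).

These improvements can fail if a single coefficient depends on time, or if a mixed state-control term is present (Example 6.3).

Section 2 introduces the discrete problems and a basic inequality. Sections 3 and 4 contain the estimates for the cost and the control. Linear problems are treated in Sect. 5, and Sect. 6 is devoted to examples and lower bounds.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, $\mathrm V g$ for the total variation of $g$, and $s_+:=\max\{s,0\}$. Integrals without limits extend over $[0,T]$. The letter $c$ denotes positive constants that are independent of $h$, $\alpha$ and the choice of a discrete solution. We set $C:=W^{1/2}$. For a control $u$ with state $x_u$ we put $J(u):=f(x_u,u)$.

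Problem (OS) has a solution $(x^0,u^0)$, which we fix. Its adjoint state and switching function are given by

$$
-\dot\lambda^0=A^\top\lambda^0+Wx^0+w,\qquad \lambda^0(T)=Qx^0(T)+q,\qquad \sigma^0:=B^\top\lambda^0+r. \tag{1}
$$

In particular, $\dot\lambda^0$ and $\dot\sigma^0$ are Lipschitz continuous. The minimum principle states that for every admissible $u$

$$
\sigma^0_j(t)\,(u_j(t)-u^0_j(t))\ge0\quad\text{a.e.},\qquad j=1,\dots,m. \tag{2}
$$

Where indicated, we use the assumptions of [12]:

**(A1)** The components of $\sigma^0$ have finitely many zeros in $[0,T]$, and none at $0$ or $T$.

**(A2)$^k$** There is $\bar\sigma>0$ such that $|\sigma_j^0(t)|\ge\bar\sigma|t-s|^k$ near every zero $s$ of every component $\sigma_j^0$, and $k$ is the smallest natural number with this property.

Under (A1) the control $u^0$ is piecewise constant, so $\sigma^0$ agrees piecewise with entire functions. Hence every zero has a finite *one-sided order* on each side, and (A2)$^k$ holds with $k$ the largest of these orders. If there are no zeros, we put $k=1$. Since $U$ is bounded, [12, Lemma 1.3] can be stated as follows.

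**Lemma 1.1** *Under* (A1) *and* (A2)$^k$ *there is $\beta>0$ such that $\int\sigma^{0\top}(u-u^0)\,dt\ge\beta\|u-u^0\|_1^{k+1}$ for all admissible $u$.*

## 2 The discrete problems

Let $h=T/N$ with $h\|A\|\le\frac12$, let $t_i=ih$, and let $\alpha\ge0$. We use $\vartheta=0$ for the explicit and $\vartheta=1$ for the implicit Euler method:

$$
\begin{aligned}
\text{(OS)}^\alpha_N\qquad\min\ &\tfrac12x_N^\top Qx_N+q^\top x_N+h\sum_{i=0}^{N-1}\Big(\tfrac12x_{i+\vartheta}^\top Wx_{i+\vartheta}+w^\top x_{i+\vartheta}+r^\top u_i+\tfrac\alpha2|u_i|^2\Big)\\
\text{s.t. }\ &x_{i+1}=x_i+h(Ax_{i+\vartheta}+Bu_i),\quad x_0=a,\quad u_i\in U.
\end{aligned}
$$

For any solution, define

$$
\lambda_i-\lambda_{i+1}=h(A^\top\lambda_{i+1-\vartheta}+Wx_{i+\vartheta}+w),\qquad\lambda_N=Qx_N+q,\qquad\sigma_{h,i}:=B^\top\lambda_{i+1-\vartheta}+r.
$$

Summation by parts gives the discrete minimum principle

$$
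(\sigma_{h,i}+\alpha u_i)^\top(u-u_i)\ge0\qquad\forall u\in U. \tag{3}
$$

Let $x_h,\lambda_h$ be the piecewise linear interpolants. Let $u_h,\bar x_h,\bar\lambda_h,\bar\sigma_h$ be the step functions with values $u_i,x_{i+\vartheta},\lambda_{i+1-\vartheta},\sigma_{h,i}$ on $[t_i,t_{i+1})$. Then

$$
\dot x_h=A\bar x_h+Bu_h,\qquad-\dot\lambda_h=A^\top\bar\lambda_h+W\bar x_h+w,\qquad\bar\lambda_h-\lambda_h=\omega\dot\lambda_h, \tag{4}
$$

where $\omega(t):=t_{i+1-\vartheta}-t$ on $[t_i,t_{i+1})$. Note that $|\omega|\le h$, and that $\omega\le0$ if $\vartheta=1$. By Gronwall's lemma, $x_h$ and $\lambda_h$ are uniformly bounded and uniformly Lipschitz, and

$$
\|x_h-x_{u_h}\|_\infty+\|\bar x_h-x_{u_h}\|_\infty\le ch. \tag{5}
$$

From now on we abbreviate

$$
v:=u_h-u^0,\qquad z:=x_{u_h}-x^0,\qquad D:=\int\sigma^{0\top}v\,dt,\qquad e^2:=z(T)^\top Qz(T)+\|Cz\|_2^2 .
$$

Thus $\dot z=Az+Bv$ and $z(0)=0$, and $v,z,\dot z$ are uniformly bounded. By (2) we have $D=\sum_j\int|\sigma_j^0||v_j|\,dt$. Integration by parts in (1) gives

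$$
\int\lambda^{0\top}Bv\,dt=\lambda^0(T)^\top z(T)+\int(Wx^0+w)^\top z\,dt, \tag{6}
$$

and expanding the quadratic functional $J$ then yields

$$
J(u_h)-J(u^0)=D+\tfrac12e^2. \tag{7}
$$

**Lemma 2.1** *With $R:=-\int\omega\,\dot\lambda^{0\top}\dot z\,dt$ we have*

$$
D+e^2\le R+c\,(he+h^2+\alpha\|v\|_1).
$$

*Proof* We insert $u=u^0(t)$ in (3) and integrate. This gives $\int\bar\sigma_h^\top v\,dt\le c\alpha\|v\|_1$. Next we write $Bv=\dot z-Az$, integrate $\lambda_h^\top\dot z$ by parts and use (4):

$$
\int\bar\lambda_h^\top Bv\,dt=\lambda_h(T)^\top z(T)+\int(W\bar x_h+w)^\top z\,dt+\int\omega\,\dot\lambda_h^\top\dot z\,dt .
$$

Subtracting (6), we find

$$
\int\bar\sigma_h^\top v\,dt-D=(x_N-x^0(T))^\top Qz(T)+\int(\bar x_h-x^0)^\top Wz\,dt+\int\omega\,\dot\lambda_h^\top\dot z\,dt. \tag{8}
$$

By (5), the first two terms on the right sum to at least $e^2-che$. By (1), (4) and (5), the difference $\pi:=\lambda_h-\lambda^0$ satisfies

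$$
-\dot\pi=A^\top\pi+Wz+\mathcal O(h),\qquad\pi(T)=Qz(T)+\mathcal O(h). \tag{9}
$$

Hence $\|\dot\pi\|_1\le c(e+h)$, and the last term in (8) is at least $-R-ch(e+h)$. □

The direct estimate $|R|\le ch\|v\|_1$ leads to the known order $1/k$. We will bound $R$ more carefully.

## 3 Superconvergence of the cost

The next identity is where time invariance enters. It is a relative of the constancy of the Hamiltonian.

**Lemma 3.1** *Let $\Omega(t):=\int_t^T\omega\,ds$. Then*

$$
R=-\int\omega\,\dot\sigma^{0\top}v\,dt+\int\Omega\,\ddot\sigma^{0\top}v\,dt+\int\Omega\,\dot x^{0\top}W\dot z\,dt=:R_1+R_2+R_3 .
$$

*Moreover, $R_2+R_3=-\int\omega\,\dot\lambda^{0\top}Az\,dt$.*

*Proof* We have $\dot\lambda^{0\top}\dot z=\dot\sigma^{0\top}v+G$, where $G:=\dot\lambda^{0\top}Az$ is Lipschitz and $G(0)=0$. Differentiating (1) gives $A^\top\dot\lambda^0=-\ddot\lambda^0-W\dot x^0$. Therefore, almost everywhere,

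$$
\dot G=\ddot\lambda^{0\top}Az+(A^\top\dot\lambda^0)^\top\dot z=\ddot\lambda^{0\top}(Az-\dot z)-\dot x^{0\top}W\dot z=-\ddot\sigma^{0\top}v-\dot x^{0\top}W\dot z .
$$

It remains to note that $\int\omega G\,dt=\int\Omega\dot G\,dt$. □

The terms $R_1$ and $R_2$ will be absorbed into $D$ by the following inequality. It combines the classical sublevel set estimate of van der Corput type (see [5]) with the coarea formula.

**Lemma 3.2** *Let $\ell\in\{1,2\}$. Let $\phi$ be a real function in $W^\ell_\infty(0,T)$ whose derivative $g:=\phi^{(\ell)}$ has bounded variation. Then for all $\varepsilon>0$*

$$
\int(\varepsilon|g|-|\phi|)_+\,dt\le6\,\varepsilon^{1+1/\ell}\big(\|g\|_\infty+\mathrm Vg\big).
$$

*Proof* By Fubini's theorem the left-hand side equals

$$
\varepsilon\int_0^\infty\operatorname{meas}\{|g|>\mu,\ |\phi|\le\varepsilon\mu\}\,d\mu .
$$

We apply the coarea formula [3, Theorem 3.40] to $g$, extended by zero. For almost every $\mu>0$, the sets $\{g>\mu\}$ and $\{g<-\mu\}$ consist, up to null sets, of finitely many intervals. Their total number $n(\mu)$ satisfies $\int_0^\infty n(\mu)\,d\mu\le\|g\|_\infty+\mathrm Vg$.

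It suffices to show that $\{|\phi|\le\varepsilon\mu\}$ meets each such interval in a set of measure at most $6\varepsilon^{1/\ell}$. For $\ell=1$ the measure is at most $2\varepsilon$. For $\ell=2$ the function $\dot\phi$ is monotone on the interval, and $|\dot\phi|\le\mu\sqrt\varepsilon$ holds on a subinterval of length at most $2\sqrt\varepsilon$. Each of the at most two remaining subintervals contributes at most $2\sqrt\varepsilon$. □

**Theorem 3.3** *Consider the estimate*

$$
J(u_h)-J(u^0)\le D+e^2\le c\,\big(h^p+\alpha\|u_h-u^0\|_1\big) \tag{10}
$$

*for all solutions of* $\text{(OS)}^\alpha_N$.

(a) *If $WBu^0$ has bounded variation, then* (10) *holds with $p=3/2$.*

(b) *If $WB$ is injective, then* (10) *holds with $p=2$.*

(c) *Let $WB=0$ and let* (A1) *hold. If $\vartheta=1$, or if no zero of a component of $\sigma^0$ has a one-sided order equal to two, then* (10) *holds with $p=2$.*

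*Proof* The first inequality in (10) follows from (7). For $K>0$ and $\ell\in\{1,2\}$ we have, pointwise,

$$
Kh\,|(\sigma_j^0)^{(\ell)}|\,|v_j|\le\tfrac14|\sigma_j^0||v_j|+c\,\big(4Kh|(\sigma_j^0)^{(\ell)}|-|\sigma_j^0|\big)_+ . \tag{11}
$$

Since $\dot\sigma^0$ is Lipschitz, (11) and Lemma 3.2 with $\ell=1$ give in all three cases

$$
R_1\le\tfrac14D+ch^2 .
$$

We will also use that $|\Omega|\le Th$, $|\dot\Omega|\le h$ and $\Omega(T)=0$.

(a) The function $W\dot x^0=WAx^0+WBu^0$ has bounded variation. Hence so do $C\dot x^0$ and $\ddot\sigma^0=-B^\top(A^\top\dot\lambda^0+W\dot x^0)$. Now (11) and Lemma 3.2 with $\ell=2$ yield

$$
R_2\le\tfrac14D+ch^{3/2}.
$$

In $R_3$ we integrate by parts. The boundary terms vanish because $z(0)=0$ and $\Omega(T)=0$. Thus

$$
|R_3|\le\|Cz\|_\infty\,\mathrm V(\Omega\,C\dot x^0)\le ch\|Cz\|_\infty .
$$

Furthermore, $|Cz(t)|^3\le3\int|Cz|^2|C\dot z|\,ds\le ce^2$. Lemmas 2.1 and 3.1 therefore give

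$$
\tfrac12D+e^2\le c\,\big(h^{3/2}+he^{2/3}+he+\alpha\|v\|_1\big).
$$

By Young's inequality, $c(he^{2/3}+he)\le\frac12e^2+c'h^{3/2}$, and (10) follows.

(b) Choose $L$ with $LWB=I$, and put $\xi:=z-BLWz$. Since $(I-BLW)B=0$, we have

$$
\dot\xi=(I-BLW)A(\xi+BLWz),\qquad\xi(0)=0 .
$$

Hence $\|z\|_2\le c\|Wz\|_2\le ce$. The last assertion of Lemma 3.1 gives $|R_2+R_3|\le che$. Now Lemma 2.1 and Young's inequality prove (10) with $p=2$.

(c) Here $CB=0$, so $C\dot x^0=CAx^0$ is Lipschitz. Integration by parts gives $|R_3|\le ch\|Cz\|_1\le che$. It remains to show that $R_2\le\frac14D+ch^2$, and we may assume that $h$ is small.

We use (11) with $\ell=2$. For small $h$ its last term vanishes outside fixed small one-sided neighborhoods of the zeros of $\sigma_j^0$. Consider such a neighborhood, with one-sided order $\kappa$.

- If $\kappa=1$, the last term is $\mathcal O(h)$ and is supported on a set of length $\mathcal O(h)$.
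- If $\kappa\ge3$, it is $\mathcal O(h^{\kappa/2})$ and is supported on a set of length $\mathcal O(\sqrt h)$.
- If $\kappa=2$, then $\vartheta=1$ and so $\Omega\le0$. On the neighborhood $\ddot\sigma_j^0$ has the sign of $\sigma_j^0$. By (2) we get $\Omega\ddot\sigma_j^0v_j\le0$, so this part of $R_2$ can be dropped.

The total contribution is $\mathcal O(h^2)$, and we conclude as in (b). □

If $m=1$, then $WB$ is either zero or injective. This gives the following statement, which involves only the data.

**Corollary 3.4** *If $m=1$ or $WB=0$, then $J(u_h)-J(u^0)\le c\,(h^{3/2}+\alpha)$ for both Euler methods, whatever the structure of $u^0$.*

*Remark 1* The corollary applies to all problems with $W=0$, and to Fuller's problem on a finite horizon with free end point. It concerns the true cost of the computed control. The optimal value of the discrete problem is in general accurate only to first order.

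## 4 Hölder-type error estimates

**Theorem 4.1** *Let* (A1) *and* (A2)$^k$ *hold. Then every solution of* $\text{(OS)}^\alpha_N$ *satisfies*

$$
\|u_h-u^0\|_1+\|x_h-x^0\|_\infty+\|\lambda_h-\lambda^0\|_\infty\le c\,\big(h^{p/(k+1)}+\alpha^{1/k}\big)
$$

*with $p=3/2$. In cases* (b) *and* (c) *of Theorem 3.3 one may take $p=2$. This includes the implicit method whenever $m=1$ or $WB=0$.*

*Proof* By (A1), $u^0$ has bounded variation, so Theorem 3.3 applies. Together with Lemma 1.1 it gives $\beta\|v\|_1^{k+1}\le c(h^p+\alpha\|v\|_1)$. Depending on which term on the right is larger, either $\|v\|_1\le ch^{p/(k+1)}$ or $\|v\|_1\le c\alpha^{1/k}$.

Since $\|z\|_\infty\le c\|v\|_1$, (5) and (9) bound the other two errors by $c(\|v\|_1+h)$. Finally, $h\le ch^{p/(k+1)}$ because $p\le k+1$. □

*Remark 2* We have $3/(2k+2)>1/k$ exactly when $k\ge3$, and $2/(k+1)>1/k$ exactly when $k\ge2$. For $k=1$ the known first-order estimate is better than the case $p=3/2$. The regularization preserves the new order if $\alpha=\mathcal O(h^{pk/(k+1)})$. The coupling $\alpha\sim h$ used in [12] can destroy it, as Theorem 5.3 shows.

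## 5 Exact error estimates for linear problems

Let (OL) denote (OS) with $Q=W=0$, $w=0$ and $r=0$. Nonzero $w$ and $r$ can be included by adding the running cost as a further state, which changes neither discrete problem. Throughout this section we assume (A1) and (A2)$^k$.

With $B_j$ the $j$-th column of $B$, the function $\sigma^0_j(t)=q^\top e^{(T-t)A}B_j$ is entire. As in backward error analysis [6], we put

$$
\epsilon:=(-1)^\vartheta h,\qquad A_\epsilon:=\epsilon^{-1}\log(I+\epsilon A),\qquad\psi_{h,j}(t):=q^\top e^{(T-t)A_\epsilon}B_j .
$$

Then the $j$-th component of $\sigma_{h,i}$ is exactly $\psi_{h,j}(t_{i+1-\vartheta})$. From $A_\epsilon=A-\frac\epsilon2A^2+\mathcal O(h^2)$ we obtain, locally uniformly in $\mathbb C$,

$$
\psi_{h,j}=\sigma_j^0-\tfrac\epsilon2(T-t)\ddot\sigma_j^0+\mathcal O(h^2). \tag{12}
$$

So the explicit method acts like a short backward heat flow, and the implicit method like a forward one. It is known that multiple zeros split along Hermite zeros under the heat flow [4, 9]. The next lemma is the counterpart for Euler's method.

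Define $H_\kappa$ by $e^{\xi y-y^2/2}=\sum_\kappa H_\kappa(\xi)y^\kappa/\kappa!$. The zeros $\xi_{\kappa,1},\dots,\xi_{\kappa,\kappa}$ of $H_\kappa$ are real, simple and symmetric about $0$.

**Lemma 5.1** *Let $s\in(0,T)$ be a zero of $\sigma_j^0$ of order $\kappa$. Let $\Delta$ be a closed complex disc centered at $s$ that contains no other zero. For small $h$ we have*

$$
\psi_{h,j}(t)=g_h(t)\prod_{l=1}^\kappa(t-\zeta_l),\qquad\zeta_l=s+\sqrt{\epsilon(T-s)}\;\xi_{\kappa,l}+\mathcal O(h),
$$

*where $g_h\to\sigma_j^0/(t-s)^\kappa$ uniformly on $\Delta$. If $\vartheta=0$, all $\zeta_l$ are real. If $\vartheta=1$, the square root is imaginary, and exactly one $\zeta_l$ is real for odd $\kappa$ and none for even $\kappa$.*

*Proof* Put $\delta:=\sqrt{\epsilon(T-s)}$ and $\gamma:=\epsilon/\delta$, so that $\gamma^2=\epsilon/(T-s)$. For $t=s-\delta\xi$ we have $e^{(T-t)A_\epsilon}=e^{(T-s)A}F(\xi,\delta A)$, where

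$$
F(\xi,y):=\exp\Big(\xi\,\frac{\log(1+\gamma y)}{\gamma}+\frac{\log(1+\gamma y)-\gamma y}{\gamma^2}\Big).
$$

For bounded complex $\xi$ and $|y|\le1$ we have $F(\xi,y)=e^{\xi y-y^2/2}+\mathcal O(\sqrt h)$. By Cauchy's estimates, the Taylor coefficients $F_l(\xi)$ with respect to $y$ are bounded uniformly in $l$, and $F_l=H_l/l!+\mathcal O(\sqrt h)$.

The numbers $m_l:=q^\top e^{(T-s)A}A^lB_j=(-1)^l(\sigma_j^0)^{(l)}(s)$ satisfy $|m_l|\le c\|A\|^l$. They vanish for $l<\kappa$, and $m_\kappa\ne0$. Hence, uniformly for bounded $\xi$,

$$
\delta^{-\kappa}\psi_{h,j}(s-\delta\xi)=\sum_{l\ge\kappa}m_l\delta^{l-\kappa}F_l(\xi)=\frac{m_\kappa}{\kappa!}H_\kappa(\xi)+\mathcal O(\sqrt h).
$$

By Rouché's theorem this function has a simple zero within $\mathcal O(\sqrt h)$ of each $\xi_{\kappa,l}$. By the symmetry of the $\xi_{\kappa,l}$, this gives the points $\zeta_l$.

By (12) and Hurwitz's theorem, $\psi_{h,j}$ has no further zeros in $\Delta$. The quotient $g_h$ converges uniformly on $\partial\Delta$, and hence on $\Delta$. Finally, the set of the $\zeta_l$ is invariant under conjugation, and their mutual distances are at least $c\sqrt h$. So $\zeta_l$ is real exactly when $\delta\xi_{\kappa,l}$ is real. □

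Let $\mu_\kappa:=\operatorname{meas}\{\xi\in\mathbb R\mid\xi^\kappa H_\kappa(\xi)<0\}$. Then $\mu_1=0$, $\mu_2=2$, $\mu_3=2\sqrt3$, and $\mu_\kappa>0$ for all $\kappa\ge2$. By a *switch* we mean a passage from one bound to the other. A discrete control may take an intermediate value on one mesh interval during a switch.

**Theorem 5.2** *Consider* (OL) *under* (A1), *with $\alpha=0$ and small $h$. Let $s$ run through the zeros of $\sigma_j^0$ in $(0,T)$, with orders $\kappa(s)$.*

(a) *For the explicit method, each zero $s$ produces exactly $\kappa(s)$ switches of $u_{h,j}$, at the times*

$$
s+\sqrt{h(T-s)}\,\xi_{\kappa(s),l}+\mathcal O(h),\qquad l=1,\dots,\kappa(s).
$$

*There are no other switches, and*

$$
\|u_{h,j}-u^0_j\|_1=(b_{u,j}-b_{l,j})\sqrt h\,\sum_s\mu_{\kappa(s)}\sqrt{T-s}+\mathcal O(h).
$$

(b) *For the implicit method, $u_{h,j}$ has as many switches as $u_j^0$, each displaced by $\mathcal O(h)$. In particular, $\|u_h-u^0\|_1\le ch$.*

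*Proof* By (12), $\psi_{h,j}$ has the sign of $\sigma_j^0$ on the part of $[0,T]$ outside the discs $\Delta$. Inside the discs, Lemma 5.1 lists its real zeros. They are simple, and their mutual distances are at least $c\sqrt h$.

By (3), $u_{h,j}=b_{l,j}$ where $\psi_{h,j}>0$ and $u_{h,j}=b_{u,j}$ where $\psi_{h,j}<0$, except on mesh intervals whose closure contains one of these zeros. This gives the switches in (a) and (b), and the error bound in (b).

For $\vartheta=0$, the signs of $\psi_{h,j}$ and $\sigma_j^0$ differ near $s$ exactly where $(t-s)^\kappa\prod_l(t-\zeta_l)<0$. This set has measure $\mu_\kappa\sqrt{h(T-s)}+\mathcal O(h)$, which proves the formula in (a). □

**Theorem 5.3** *Consider* (OL) *under* (A1) *and* (A2)$^k$. *For small $h$ and small $\alpha\ge0$,*

$$
\|u_h-u^0\|_1\le c\,(\sqrt h+\alpha^{1/k})\quad\text{if }\vartheta=0,\qquad\|u_h-u^0\|_1\le c\,(h+\alpha^{1/k})\quad\text{if }\vartheta=1 .
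$$

*If $\vartheta=0$, $k\ge2$ and $b_l<0<b_u$, then also $\|u_h-u^0\|_1\ge c\,(\sqrt h+\alpha^{1/k})$.*

*Proof* For $t\in[t_i,t_{i+1})$ put $t':=t_{i+1-\vartheta}$, and let $\bar b$ bound the moduli of all control bounds. By (3), $u_{h,j}(t)=u_j^0(t)$ whenever $\psi_{h,j}(t')$ has the sign of $\sigma_j^0(t)$ and $|\psi_{h,j}(t')|>\alpha\bar b$. For small $h$ and $\alpha$ this holds outside fixed neighborhoods of the zeros.

Near a zero $s$ of order $\kappa\le k$, let $d:=h^{(1+\vartheta)/2}$. Lemma 5.1 gives $\operatorname{Re}\zeta_l=s+\mathcal O(d)$. Suppose that $|t-s|\ge K(d+\alpha^{1/k})$ with $K$ large. Then $t'-\operatorname{Re}\zeta_l$ has the sign of $t-s$ and modulus at least $|t-s|/2$. Hence $\psi_{h,j}(t')$ has the correct sign, and

$$
|\psi_{h,j}(t')|\ge c\,(|t-s|/2)^\kappa>\alpha\bar b .
$$

This proves the upper bounds.

For the lower bound, choose a zero $s$ of order $k$ of some $\sigma_j^0$. Since $b_l<0<b_u$, (3) shows that $u_{h,j}(t)$ has the sign of $-\psi_{h,j}(t')$ whenever this value is nonzero. So $u_{h,j}$ and $u_j^0$ have opposite signs on a set of measure at least $c\sqrt h$, and the error is at least $c\sqrt h$.

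This suffices unless $\alpha^{1/k}>K\sqrt h$, where $K$ is a large constant. In that case, for $|t-s|\le\alpha^{1/k}/K$, (3) and Lemma 5.1 give

$$
|u_{h,j}(t)|\le|\psi_{h,j}(t')|/\alpha\le cK^{-k}\le\tfrac12\min\{-b_{l,j},b_{u,j}\}.
$$

The error is therefore at least $c\alpha^{1/k}$. □

*Remark 3* Under the hypotheses of the lower bound, the order $\sqrt h$ is retained if and only if $\alpha=\mathcal O(h^{k/2})$. Regularization damps the spurious oscillations, but it does not remove their sign changes.

## 6 Examples and lower bounds

*Example 6.1* The problem $(\mathrm B)_k$ of [12, Example 1.2] is to minimize $x_1(1)$ subject to $x(0)=0$, $|u|\le1$ and

$$
\dot x_j=-2(k-j+1)x_{j+1}+u\quad(j=1,\dots,k),\qquad\dot x_{k+1}=u .
$$

Its switching function is $2^k(t-\frac12)^k$. For $\alpha=0$ and small $h$, the explicit Euler solution has exactly $k$ switches, and its $L^1$-error is $\mu_k\sqrt{2h}+\mathcal O(h)$.

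For $k=3$ the switches lie at $\frac12$ and $\frac12\pm\sqrt{3h/2}$, up to $\mathcal O(h)$. This explains the observation in [12, Remark 8]. The implicit solution switches once and has error $\mathcal O(h)$.

For $k=2$, the explicit method gives by (7)

$$
J(u_h)-J(u^0)=\tfrac{16}3(h/2)^{3/2}+\mathcal O(h^2).
$$

So the exponent $3/2$ in Theorem 3.3 and Corollary 3.4 is optimal.

A quadratic terminal cost can transfer the error made at a double zero to a zero of high order, where it displaces the control much further. This is the source of the exponent in Theorem 4.1.

**Theorem 6.2** *Let either*

(a) *$\vartheta=0$, $p=3/2$ and $k\ge2$, or*

(b) *$\vartheta=1$, $p=2$ and $k\ge5$.*

*Put $\nu:=\lfloor(k+1)/p\rfloor$. Then there is a problem* (OS) *with $W=0$, satisfying* (A1) *and* (A2)$^k$, *such that for $\alpha=0$ and small $h$ every discrete solution satisfies*

$$
\|u_h-u^0\|_1\ge ch^{1/\nu}.
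$$

*In particular, the exponent $p/(k+1)$ of Theorem 4.1 is optimal whenever $(k+1)/p$ is an integer.*

*Proof* For $k=2,3$ in (a) we have $\nu=2$, and Example 6.1 applies. In the remaining cases $\nu\ge3$ and $\ell:=k-\nu\ge1$. Let $T=2$ and $\tau:=1-t$.

*Moments.* A scalar input $u$ drives the chain $\dot y_0=u$, $\dot y_l=y_{l-1}$ for $1\le l\le k$, with $y(0)=0$. The moments

$$
M_j(u):=\int\tau^ju\,dt,\qquad0\le j\le k,
$$

are linear functions of $y(2)$. The same linear functions of the discrete terminal state have the form $\int P_ju\,dt$. Here the step function $P_j$ samples the function $\psi_h$ of Sect. 5 that belongs to the cost $M_j$.

This $\psi_h$ is a polynomial of degree $j$ with the same leading coefficient as $\tau^j$. By (12) and Lemma 5.1 there is $K$ such that

$$
P_0=1,\qquad\|P_j-\tau^j\|_\infty\le ch,\qquad\tfrac12\tau^j\le P_j\le2\tau^j\quad\text{for }\tau\ge K\sqrt h . \tag{13}
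$$

Moreover, for $\vartheta=0$ we have $P_2=\tau^2-h+\mathcal O(h^{3/2})$ on $|\tau|\le\sqrt h$. For $\vartheta=1$ we have $P_1=1-t_i$ on $[t_i,t_{i+1})$, so $\int P_1\,dt=h$.

*The problems.* All controls take values in $[0,1]$, and each drives its own chain. Let $u_1^0$ be the indicator function of $\{\tau^k<0\}$. In case (a) we take $m=2$, $u_2^0=0$ and

$$
J=M_k(u_1)+M_2(u_2)+\tfrac12\eta^2,\qquad\eta:=M_0(u_2)-M_\ell(u_1)+M_\ell(u_1^0).
$$

In case (b) we take $m=1$ and

$$
J=M_k(u_1)+\tfrac12\eta^2,\qquad\eta:=\Lambda M_1(\mathbf 1)-M_\ell(u_1)+M_\ell(u_1^0).
$$

Here $M_1(\mathbf 1)=0$ is generated by a further chain, driven by a constant state equal to one, and $\Lambda$ is chosen below.

Up to an additive constant, both problems are of the form (OS) with $W=0$. The control $u^0$ minimizes each summand, and $\eta$ vanishes there. The switching functions are $(\tau^k,\tau^2)$ and $\tau^k$, so (A1) and (A2)$^k$ hold. Theorem 3.3 gives

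$$
\int|\tau|^k|v_1|\,dt\le ch^p. \tag{14}
$$

Let $\eta_h$ be the discrete value of $\eta$ at a discrete solution. The discrete switching function of $u_1$ is $P_k-\eta_hP_\ell$. In case (a), that of $u_2$ is $P_2+\eta_h$.

*First case: $\eta_h\ge h/2$.* For $K\sqrt h\le\tau<(h/8)^{1/\nu}$, (13) gives

$$
P_k-\eta_hP_\ell\le\tau^\ell(2\tau^\nu-h/4)<0 .
$$

Thus $v_1=1$ on this interval. Since $\nu\ge3$, its length is at least $ch^{1/\nu}$.

*Second case: $\eta_h<h/2$.* We claim that

$$
M_\ell(v_1)\ge\tfrac12h^{p-1}. \tag{15}
$$

In (a) we have $P_2+\eta_h<0$ for $|\tau|\le\sqrt h/2$. So $v_2=1$ there, and $M_0(v_2)\ge\sqrt h$ because $v_2\ge0$. Since $\eta_h=M_0(v_2)-M_\ell(v_1)+\mathcal O(h)$, (15) follows.

In (b), (13) gives $\eta_h\ge(\Lambda-c_0)h-M_\ell(v_1)$ with $c_0$ independent of $\Lambda$. The choice $\Lambda=c_0+1$ yields (15).

Now Hölder's inequality, (14) and (15) imply

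$$
\tfrac12h^{p-1}\le\Big(\int|\tau|^k|v_1|\,dt\Big)^{\ell/k}\|v_1\|_1^{\nu/k}\le ch^{p\ell/k}\|v_1\|_1^{\nu/k}.
$$

Hence $\|v_1\|_1^\nu\ge ch^{p\nu-k}\ge ch$, because $p\nu\le k+1$. □

*Example 6.3* We show that two standing assumptions cannot be dropped. We use the explicit scheme of [12] with $\alpha=0$, which evaluates all running costs at the left end points. Let $k\ge3$.

(i) *Time-dependent data.* In the setting of the last proof, minimize $M_1(u)+\int r(t)u\,dt$ with $r(t)=\tau^k-\tau$. Then $\sigma^0=\tau^k$. Since $P_1=1-t_{i+1}$ on $[t_i,t_{i+1})$, we get $\sigma_{h,i}=(1-t_i)^k-h$. The control error is at least $ch^{1/k}$, and the excess cost is at least $ch^{1+1/k}$.

(ii) *A mixed term.* Add $\frac12x_{k+1}(1)^2-\int_0^1x_{k+1}u\,dt$ to the cost of $(\mathrm B)_k$. This expression vanishes on the feasible set, so the continuous problem is unchanged and still convex. Its discrete counterpart, however, equals $\frac h2\|u_h\|_2^2$. The mixed term thus acts as a hidden regularization with parameter $h$. By Theorem 5.3 the error has exact order $h^{1/k}$.

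## 7 Conclusions

For time-invariant problems with semidefinite weights and no mixed term, Euler's method is more accurate than the general stability theory predicts. Under (A1) and (A2)$^k$ with $k\ge3$, the order $1/k$ improves to $3/(2k+2)$. For linear problems it improves to $1/2$ for the explicit method and to $1$ for the implicit one.

Two questions remain open. We do not know whether the bounded variation hypothesis in Theorem 3.3(a) can be removed when $WB$ is neither zero nor injective. When $3$ does not divide $k+1$ and $k\ge3$, we have only located the worst-case order of the explicit method between $3/(2k+2)$ and $1/\lfloor2(k+1)/3\rfloor$.
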